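# Sharp bounds on the regularizing effect of Bregman iterations for weakly nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well Bregman iterative regularization minimizes its regularizer over the solutions of a nonlinear system $G(x)=b$. We study the ModelBI algorithm started at zero, with the Euclidean kernel, any norm of the residual as loss, and a seminorm $R$ as regularizer. The Jacobian is assumed Lipschitz and onto at the origin, with $R$ coercive on its kernel there. Let $\varepsilon$ and $\Lambda$ be the normalized Lipschitz constant and regularization weight. On one hand, for $1\le\Lambda\le c/\varepsilon^2$, the iterates converge to a solution whose normalized excess in $R$, over all solutions in a fixed ball, is $O(1/\Lambda+\varepsilon\log 2\Lambda+\varepsilon^2\Lambda)$. The constants are absolute, and no tangential cone or null-space condition is used. On the other hand, this is the exact worst-case order, already for $R=\|\cdot\|_1$. When $\varepsilon^2\Lambda$ is large, the limit can be worse than the best solution by an arbitrarily large factor. Finally, sharp minimizers are recovered exactly for all large $\Lambda$ when $\varepsilon$ is small, which gives a guarantee for nonlinear compressed sensing.

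**Keywords:** Bregman iterations, model functions, implicit regularization, nonlinear inverse problems, nonconvex nonsmooth minimization

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^d}R(x)\quad\text{subject to}\quad f(x):=\|G(x)-b\|_Y=0,\tag{$\mathcal P$}$$

where $G:\mathbb R^d\to\mathbb R^m$ is continuously differentiable, $\|\cdot\|_Y$ is a norm, and $R$ is a seminorm. In general the loss $f$ is neither convex nor smooth.

Bregman iterations [1] and linearized Bregman iterations (LBI) [2] decrease the loss along a path shaped by $R$. For linear $G$ and $R=\|\cdot\|_1$, the outcome is well understood. The limit of LBI minimizes $\lambda R+\frac12\|\cdot\|^2$ over the solutions [3], and it solves $(\mathcal P)$ for every sufficiently large weight $\lambda$ [4].

Nonconvex extensions were given by Bachmayr and Burger [5] and Benning et al. [6]. Yang et al. [7] then introduced ModelBI, which handles nonsmooth losses through model functions. They proposed it to obtain structured solutions, but the conclusion $0\in\partial f(x^*)$ of their analysis does not involve $R$. Does the iteration still make $R$ small when $G$ is nonlinear, and does a larger weight still help?

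The closest earlier answers are of two kinds. Landweber-type methods converge to a solution of minimal penalty under the tangential cone condition together with the null-space condition $\ker\nabla G(x^\dagger)\subset\ker\nabla G(x)$, where $x^\dagger$ is that solution [8, 9]. These hypotheses force the solution set to be locally affine. For curved solution sets, Oymak and Soltanolkotabi [10] showed that gradient descent finds a solution whose distance from the starting point is nearly minimal, and Azizan et al. [11] obtained an approximate result for mirror descent with a differentiable potential. Neither covers a nonsmooth $R$ with a large weight. Bednarski and Lellmann [12] instead apply the iteration to a convex lifting.

We answer both questions for weakly nonlinear maps (Assumption 3.1). With $\varepsilon$ and $\Lambda$ as defined in (3), the worst-case normalized excess of $R$ at the limit has the exact order

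$$\frac1\Lambda+\varepsilon\log 2\Lambda+\varepsilon^2\Lambda\qquad\text{for }1\le\Lambda\le c_0\varepsilon^{-2}$$

(Theorems 4.4 and 5.3). Thus, in contrast to the linear case, the weight can be too large. The choice $\Lambda\approx1/\varepsilon$ is optimal in order, and no approximation factor is guaranteed as $\varepsilon^2\Lambda\to\infty$. Note that the quadratic term dominates the curvature of the Lagrangian only for $\Lambda\lesssim1/\varepsilon$, whereas the guarantee lasts up to the square of this value. The upper bound also holds for LBI with the least-squares loss.

Section 2 collects the tools, and Section 3 states the assumptions and the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats exact recovery and phase retrieval, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of $\|\cdot\|_Y$, and $e_j$ for the coordinate vectors. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

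### 2.1. Bregman distance

For $p\in\partial R(x)$, let $D_R^p(u,x)=R(u)-R(x)-\langle p,u-x\rangle$. Since $R$ is a seminorm, $\langle p,x\rangle=R(x)$ and $|\langle p,u\rangle|\le R(u)$ for all $u$.

Given $p^k\in\partial R(x^k)$ and $\lambda>0$, put

$$v^k=x^k+\lambda p^k,\qquad D_k(u)=\tfrac12\|u-x^k\|^2+\lambda D_R^{p^k}(u,x^k).$$

Then $x^k=\operatorname{prox}_{\lambda R}(v^k)$, and the three-point identity [13] reads

$$D_{k+1}(u)-D_k(u)=\langle v^{k+1}-v^k,x^{k+1}-u\rangle-D_k(x^{k+1}).\tag{1}$$

### 2.2. Model function

As in Model A of [7], we use $f(x;\bar x)=\|G(\bar x)+\nabla G(\bar x)(x-\bar x)-b\|_Y$. On a convex set where $\nabla G$ is $L$-Lipschitz, it has the model approximation property

$$|f(x)-f(x;\bar x)|\le\|G(x)-G(\bar x)-\nabla G(\bar x)(x-\bar x)\|_Y\le\tfrac L2\|x-\bar x\|^2.\tag{2}$$

### 2.3. Extension of first-order data

One lower bound uses the dimension-free form of Whitney's extension theorem.

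**Lemma 2.1** (Wells [14]; see also Azagra et al. [15]). *Let $E\subset\mathbb R^N$, and let $\phi:E\to\mathbb R$ and $g:E\to\mathbb R^N$ satisfy, for all $x,x'\in E$,*

$$|\phi(x')-\phi(x)-\langle g(x),x'-x\rangle|\le\kappa\|x'-x\|^2,\qquad\|g(x')-g(x)\|\le\kappa\|x'-x\|.$$

*Then some function on $\mathbb R^N$ with $C\kappa$-Lipschitz gradient has value $\phi$ and gradient $g$ on $E$.*

## 3. Problem setting and ModelBI algorithm

Let $A=\nabla G(0)$.

**Assumption 3.1.** *There are $L,\sigma,\rho>0$ such that, with $\mathbb B=\{x:\|x\|\le8\rho\}$:*

*(i) $\|(\nabla G(x)-\nabla G(x'))u\|_Y\le L\|x-x'\|\|u\|$ for all $x,x'\in\mathbb B$ and all $u$.*

*(ii) Every $y\in\mathbb R^m$ equals $Au$ for some $u$ with $\max\{R(u),\|u\|\}\le\|y\|_Y/\sigma$.*

*(iii) $\|u\|\le R(u)+\|Au\|_Y/\sigma$ for all $u$.*

*(iv) $f(0)\le\sigma\rho$.*

**Assumption 3.2.** *The positive parameters $\delta_k,\mu_k$ have a constant product $\lambda=\delta_k\mu_k$, and $\delta_kL\le1$, $\mu_k\ge\sigma$, $\sum_k\delta_k=\infty$.*

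Our bounds are expressed in the dimensionless numbers

$$\varepsilon=L\rho/\sigma,\qquad\Lambda=\lambda/\rho.\tag{3}$$

We comment briefly on these conditions.

- If $A$ is onto and $R$ vanishes at no nonzero point of $\ker A$, then (ii) and (iii) hold for some $\sigma$ after multiplying $R$ by a constant.
- If $R\ge\|\cdot\|$, as for the $\ell_1$, group and nuclear norms, then (iii) is automatic.
- The number $\varepsilon$ is the analogue of the constant in the Newton–Kantorovich theorem. We assume neither the existence of a solution nor the Kurdyka–Łojasiewicz property.

**Algorithm 1** (ModelBI [7] with the Euclidean kernel). Set $x^0=p^0=0$. For $k\ge0$, compute

$$x^{k+1}=\operatorname*{argmin}_x\Big\{f(x;x^k)+\frac1{2\delta_k}\|x-x^k\|^2+\mu_kD_R^{p^k}(x,x^k)\Big\},$$

$$p^{k+1}=p^k-\frac1\lambda\big(x^{k+1}-x^k+\delta_k\xi^{k+1}\big),$$

where $\xi^{k+1}\in\partial_xf(x^{k+1};x^k)$ is any element for which $p^{k+1}\in\partial R(x^{k+1})$.

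Such an element exists by optimality. We call any resulting sequence a *run*. Write

$$A_k=\nabla G(x^k),\quad f_k=f(x^k),\quad\Delta^k=x^{k+1}-x^k,\quad r^k=b-G(x^k)-A_k\Delta^k.$$

Since the subproblems are convex, the runs are exactly the sequences with $v^0=0$ and

$$x^k=\operatorname{prox}_{\lambda R}(v^k),\qquad v^{k+1}=v^k+\delta_kA_k^Tw^k,\qquad w^k\in\partial\|\cdot\|_Y(r^k).\tag{4}$$

The last condition means that $\|w^k\|_*\le1$ and $\langle w^k,r^k\rangle=\|r^k\|_Y$.

## 4. Convergence and near-optimality analysis

In this section, Assumptions 3.1 and 3.2 hold, $\Lambda\ge1$, and $\varepsilon$ is below a small absolute constant. We replace $x$ by $x/\rho$, $G-b$ by $(G-b)/(\sigma\rho)$, and $\delta_k$ by $\delta_k\sigma/\rho$. This preserves (4), so in the lemmas and proofs we may assume

$$\sigma=\rho=1,\qquad L=\varepsilon,\qquad\lambda=\Lambda\ge1,\qquad\delta_k\le\lambda,\qquad f_0\le1.$$

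We begin with the one-step estimates. The descent inequality is a form of [7, Lemma 4.1].

**Lemma 4.1** (One-step estimates). *We have*

$$\|r^k\|_Y\le f_k-\|\Delta^k\|^2/(2\delta_k).\tag{5}$$

*If $x^k,x^{k+1},u\in\mathbb B$, then also*

$$f_{k+1}\le f_k-\|\Delta^k\|^2/(4\delta_k),\tag{6}$$

$$D_{k+1}(u)\le D_k(u)+\delta_k\Big(f(u)+\frac\varepsilon2\|u-x^k\|^2-\frac12f_{k+1}\Big).\tag{7}$$

*Proof.* By (4), for every $u$,

$$\langle v^{k+1}-v^k,x^{k+1}-u\rangle\le\delta_k\big(f(u;x^k)-\|r^k\|_Y\big).$$

For $u=x^k$ the left side is at least $\|\Delta^k\|^2$. Hence $\|r^k\|_Y\le f_k-\|\Delta^k\|^2/\delta_k$, which implies (5).

By (2) and $\delta_k\varepsilon\le1$, we have $f_{k+1}\le\|r^k\|_Y+\|\Delta^k\|^2/(2\delta_k)$. This gives (6). Together with (1), (2) and $D_k(x^{k+1})\ge\frac12\|\Delta^k\|^2$, it also gives (7). ∎

Inequality (5) uses only (4). In particular, a run that reaches a solution stays there.

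Next we introduce the accumulated multiplier and the *defect*,

$$W^k=\sum_{i<k}\delta_iw^i,\qquad\zeta^k=v^k-A^TW^k=\sum_{i<k}(A_i-A)^T(W^{i+1}-W^i).\tag{8}$$

For linear $G$ the defect vanishes, which explains the classical optimality of the limit. We first show that a small defect confines the iterates.

**Lemma 4.2** (A priori bounds). *If $\|x^k\|\le7$, $f_k\le1$ and $\|\zeta^{k+1}\|\le\lambda/4$, then*

$$\|x^{k+1}\|\le7,\qquad R(x^{k+1})\le7,\qquad\|W^{k+1}\|_*\le9\lambda.$$

*Proof.* We omit the superscript $k+1$. Testing $A^TW=x+\lambda p-\zeta$ against the vectors in Assumption 3.1(ii) gives $\|W\|_*\le\|x\|+\frac54\lambda$. Testing it against $x$ then gives

$$R(x)\le\tfrac54\|Ax\|_Y+\tfrac14\|x\|+\|x\|\big(\|Ax\|_Y-\|x\|\big)/\lambda.\tag{9}$$

If $\|x\|>\|Ax\|_Y$, the last term is negative, and Assumption 3.1(iii) yields $\|x\|\le3\|Ax\|_Y$. So this bound holds in all cases.

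Now

$$Ax=(b-G(0))-r^k-\big(G(x^k)-G(0)-Ax^k\big)-(A_k-A)(x-x^k).$$

Using (2) and (5), we get $\|Ax\|_Y\le2+74\varepsilon+21\varepsilon\|Ax\|_Y$. For small $\varepsilon$ this gives $\|Ax\|_Y\le7/3$, and therefore $\|x\|\le7$. The other two claims follow from (9) and the bound on $W$. ∎

The iterates may stagnate while $v^k$ moves, so we measure progress over blocks of steps. Set $k_0=0$, and let $k_{j+1}$ be the first index for which

$$T_j:=\sum_{k_j\le i<k_{j+1}}\delta_i\ge24\lambda.$$

Then $T_j\le25\lambda$. Put $F_j=f_{k_j}$, $Q=2+400\varepsilon\lambda$ and $n=\lceil\log_2\lambda\rceil$.

**Lemma 4.3** (Decay and length). *Suppose that $\|x^i\|\le7$ for all $i\le K$. Whenever $k_j\le K$,*

$$F_j\le(1-1/Q)^j,\qquad\sum_{k_j\le i<K}\|\Delta^i\|\le30\sqrt{\lambda QF_j}.\tag{10}$$

*For $j=n$, the sum is at most $C(1+\varepsilon\lambda)$.*

*Proof.* By (6), $f_i$ is nonincreasing up to index $K$. Consider a block with $k_{j+1}\le K$, and let $\ell_j$ be the sum of $\|\Delta^i\|$ over it. The Cauchy–Schwarz inequality and (6) give

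$$\ell_j^2\le100\lambda(F_j-F_{j+1}).\tag{11}$$

Choose $a$ with $Aa=b-G(x^{k_j})$ and $\max\{R(a),\|a\|\}\le F_j$. Let $u=x^{k_j}+a\in\mathbb B$. Then

$$f(u)\le7\varepsilon F_j+\tfrac\varepsilon2F_j^2\le8\varepsilon F_j,\qquad D_{k_j}(u)\le\tfrac12F_j^2+2\lambda F_j\le3\lambda F_j.$$

Within the block, $\|u-x^i\|\le F_j+\min\{\ell_j,14\}$. Summing (7) over the block, we obtain

$$\tfrac12T_jF_{j+1}\le3\lambda F_j+T_j\big(9\varepsilon F_j+\varepsilon\min\{\ell_j,14\}^2\big).$$

For $\varepsilon\le1/72$, this implies

$$F_{j+1}\le\tfrac12F_j+2\varepsilon\min\{\ell_j,14\}^2.\tag{12}$$

We use the two terms of the minimum in turn. With (11), the first gives $F_j\le Q(F_j-F_{j+1})$, which proves the decay in (10). As in Łojasiewicz-type arguments [16], it also gives

$$\ell_j\le20\sqrt{\lambda Q}\,\big(\sqrt{F_j}-\sqrt{F_{j+1}}\big).$$

We sum this over the complete blocks from $k_j$ on. By (6), the final incomplete block adds at most $10\sqrt{\lambda F_j}$. This proves (10).

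The second term gives $F_j\le2^{-j}+784\varepsilon$. Hence $\lambda F_n\le1+784\varepsilon\lambda$, and the last claim follows from (10). ∎

We can now state the main upper bound.

**Theorem 4.4** (Near-optimality). *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 3.1 and 3.2 hold, and let $1\le\Lambda\le c_0\varepsilon^{-2}$. Then every run stays in $\mathbb B$, has finite length, and converges to a point $x^*$ with $G(x^*)=b$. Moreover,*

$$f(x^k)\le2\sigma\rho\exp\Big(-\frac{c\,\sigma}{1+\varepsilon\Lambda}\sum_{i<k}\frac1{\mu_i}\Big),\tag{13}$$

*and for all $k$ and all $u\in\mathbb B$,*

$$R(x^k)\le R(u)+\frac9\sigma\|G(x^k)-G(u)\|_Y+C\rho\Big(\frac1\Lambda+\varepsilon\log2\Lambda+\varepsilon^2\Lambda\Big).\tag{14}$$

*In particular, $R(x^*)$ exceeds $R(u)$ by at most the last term for every solution $u\in\mathbb B$. If $R\ge\|\cdot\|$, the restriction $u\in\mathbb B$ can be dropped.*

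*Proof.* We use the normalization above, and note that $\varepsilon\le\sqrt{c_0}$. We prove by induction that

$$\|x^k\|\le7,\qquad R(x^k)\le7,\qquad\|W^k\|_*\le9\lambda.\tag{15}$$

This is clear for $k=0$. Suppose that it holds for all $k\le K$. Then $f_K\le1$ and $\|W^{K+1}\|_*\le10\lambda$.

In the sum (8) for $\zeta^{K+1}$, the terms with $i<k_n$ contribute at most $7\varepsilon\cdot25\lambda n$. If $K\ge k_n$, summation by parts turns the remaining terms into

$$(A_K-A)^TW^{K+1}-(A_{k_n}-A)^TW^{k_n}-\sum_{k_n<i\le K}(A_i-A_{i-1})^TW^i.$$

By Lemma 4.3, the norm of this expression is at most

$$10\varepsilon\lambda\Big(14+\sum_{k_n\le i<K}\|\Delta^i\|\Big)\le C\varepsilon\lambda(1+\varepsilon\lambda).$$

Therefore

$$\|\zeta^{K+1}\|\le C\lambda\big(\varepsilon\log2\lambda+\varepsilon^2\lambda\big).\tag{16}$$

Since $\varepsilon\log2\lambda\le2\varepsilon\sqrt\lambda\le2\sqrt{c_0}$, the right side is at most $\lambda/4$ when $c_0$ is small. Lemma 4.2 closes the induction.

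Lemma 4.3 now applies for every $K$. It gives finite length and $f_k\to0$. At least $\frac1{25\lambda}\sum_{i<k}\delta_i-1$ blocks are complete at index $k$, and so (13) follows from (10).

Finally, let $u\in\mathbb B$. Since $v^k-x^k\in\lambda\partial R(x^k)$,

$$\lambda\big(R(x^k)-R(u)\big)\le\langle W^k,A(x^k-u)\rangle+\langle\zeta^k,x^k-u\rangle+\langle x^k,u-x^k\rangle.$$

By (2), $\|A(x^k-u)\|_Y\le\|G(x^k)-G(u)\|_Y+64\varepsilon$. The last inner product is at most $\|u\|^2/4\le16$. With (15) and (16), this proves (14).

If $R\ge\|\cdot\|$ and $u\notin\mathbb B$, then $R(u)>8>R(x^k)$, and (14) is trivial. ∎

**Remark 1.** Letting $k\to\infty$ in (14) relates the limit to the penalized problem posed in [7]. For every $0<\nu\le\sigma/9$, the point $x^*$ minimizes $f+\nu R$ over $\mathbb B$ up to $\nu$ times the last term of (14).

The same argument covers the explicit iteration studied in [6].

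**Corollary 4.5** (Least-squares LBI). *Let $\|\cdot\|_Y$ be Euclidean, let Assumption 3.1 hold, and let $1\le\Lambda\le c_0\varepsilon^{-2}$ and $0<\tau\le1/(4\|A\|^2)$. Then the iteration*

$$v^0=0,\qquad x^k=\operatorname{prox}_{\lambda R}(v^k),\qquad v^{k+1}=v^k+\tau A_k^T\big(b-G(x^k)\big)$$

*converges to a solution and satisfies (14).*

*Proof.* We may assume that $f_k>0$ at the steps considered, since the iteration is stationary at a solution. Put $\delta_k=\tau f_k$ and $w^k=(b-G(x^k))/f_k$. After normalization, $\|A\|\ge1$. So whenever $\|x^k\|\le7$ and $f_k\le1$, we have $\tau\|A_k\|^2\le1$ and $\delta_k\le1/4$.

Expanding the square and using $\langle v^{k+1}-v^k,\Delta^k\rangle\ge\|\Delta^k\|^2$ gives $\|r^k\|^2\le f_k^2-\|\Delta^k\|^2/\tau$. This implies (5), and then (6) follows from (2). The right side of (1) is at most

$$\langle v^{k+1}-v^k,x^k-u\rangle+\tfrac12\|v^{k+1}-v^k\|^2\le\delta_k\big(f(u;x^k)-\tfrac12f_k\big),$$

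which gives (7).

The proof of Theorem 4.4 used $w^k$ only through (5)–(8) and $\|w^k\|_*\le1$, so it applies. If $\sum\delta_k<\infty$, there are only finitely many complete blocks. The induction is then unchanged, $f_k=\delta_k/\tau\to0$, and finite length follows from (6). ∎

## 5. Sharpness of the bound

All examples in this section have $R=\|\cdot\|_1$, $\sigma=1/20$ and $\rho=40$. Thus $\varepsilon=800L$ and $\Lambda=\lambda/40$, Assumption 3.1(iii) is automatic, and $\operatorname{prox}_{\lambda R}$ is soft thresholding at level $\lambda$.

### 5.1. The term $\varepsilon^2\Lambda$

We make the iterates slide along a face of the $\ell_1$ ball while a small residual rotates. The rotation keeps $W^k$ bounded. One small column of the Jacobian rotates with the residual, so its dual variable grows steadily until an expensive coordinate becomes active. Following the approach of Cartis et al. [17], we prescribe the trajectory first and then interpolate the map.

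**Proposition 5.1.** *For every $M\ge2$ there is $C_M$ with the following property. Let*

$$0<\gamma\le1-1/M,\qquad\gamma\lambda\ge C_M,\qquad L\ge C_M\sqrt{\gamma/\lambda},\qquad0<\delta\le1/L.$$

*Then there is a problem with three equations that satisfies Assumption 3.1 and has a solution of $\ell_1$ norm at most $1+\gamma/8$, while every run with $\delta_k=\delta$ and $\mu_k=\lambda/\delta$ stops at a solution $x^*$ with*

$$\|x^*\|_1\ge1+\frac78\cdot\frac\gamma{1-\gamma}.$$

*Proof.* Here $C$ may depend on $M$, and $C_M$ is chosen last. Put

$$n=\lceil\sqrt{\gamma\lambda}\rceil,\qquad\kappa=n/\lambda,\qquad S=8(n+1),\qquad\tau=\delta/\lambda.$$

Then $\gamma/n\le\kappa\le2\sqrt{\gamma/\lambda}$. For large $C_M$ we have $n\ge64$ and $\tau S\le1$. In particular, Assumption 3.2 holds.

*Step 1: the curve.* In $\mathbb R^{n+1}$, let $a=(1,\dots,1,1-\gamma)$ and

$$P_0=(1/n,\dots,1/n,0),\qquad P_j=e_j\ \ (1\le j\le n),\qquad P_{n+1}=e_{n+1}/(1-\gamma).$$

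All these points satisfy $\langle a,P_j\rangle=1$. Let $P(s)$ be the piecewise affine curve with $P(8j)=P_j$, extended affinely at both ends, and define

$$z(s)=\frac18\int_{-4}^4P(s+t)\,dt,\qquad0\le s\le S.$$

Then $z=P$ on $[0,4]\cup[S-4,S]$, and $z'$ is bounded by $C$ and $C$-Lipschitz. Moreover, $z(s)=\sum_j\beta_j(s)P_j$ is a convex combination of at most three consecutive vertices, with $\sum_jj\beta_j(s)=s/8$.

We claim that

$$\|z(s)-z(s')\|\ge c\min\{1,|s-s'|\}.\tag{17}$$

The vector $\eta=\beta(s)-\beta(s')$ has zero sum and at most six nonzero entries. If the supports of $\beta(s)$ and $\beta(s')$ are disjoint, then $\|\eta\|_1=2$. If they share an index $j_0$, then $|s-s'|/8=|\sum_j(j-j_0)\eta_j|\le2\|\eta\|_1$. Since $|\eta_0|\le\|\eta\|_1/2$,

$$\Big\|\sum_j\eta_jP_j\Big\|\ge\frac{\|\eta\|_1}{2\sqrt6}-\frac{\|\eta\|_1}{2\sqrt n}\ge\frac{\|\eta\|_1}8.$$

This proves (17). We also have

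$$\|z(s)\|\le\tfrac38\quad(s\le2),\qquad\|z(s)\|\ge\tfrac7{16}\quad(s\ge\tfrac72).\tag{18}$$

For the second bound, note that $\beta_1\ge7/16$ on $[7/2,12]$ and that $\beta_0=0$ afterwards.

Let $s_k=k\tau$, $K=\lfloor S/\tau\rfloor$, $z_k=z(s_k)$ and $\dot z_k=(z_{k+1}-z_k)/\tau$. Then $c\le\|\dot z_k\|\le C$ and $\|\dot z_{k+1}-\dot z_k\|\le C\tau$.

*Step 2: residuals and Jacobians.* Define

$$\theta(s)=\int_0^s\min\{1,(t-4)_+\}\,dt,\qquad u_k=(\cos\theta(s_k),\sin\theta(s_k)).$$

Summing a geometric series gives

$$\Big\|\tau\sum_{i=1}^ku_i\Big\|\le5+\frac\tau{\sin(\tau/2)}\le8.\tag{19}$$

Let $q_k=\phi_ku_k$, where

$$\phi_K=0,\qquad\phi_k\langle u_k,u_{k+1}\rangle=\phi_{k+1}+\tau\|\dot z_k\|^2/\lambda.$$

The product of all the factors $\langle u_k,u_{k+1}\rangle$ is at least $1-K\tau^2/2\ge1/2$. Hence $0<\phi_k\le C\kappa$ for $k<K$. Also $\phi_0\ge cn/\lambda>1/\lambda$ when $C_M$ is large.

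With $\perp$ denoting rotation by $\pi/2$, we have

$$g_k:=\frac{q_k-q_{k+1}}\tau=\frac{\|\dot z_k\|^2}\lambda u_{k+1}-\phi_k\frac{\sin(\theta(s_{k+1})-\theta(s_k))}\tau\,u_{k+1}^\perp.$$

Thus $\|g_k\|\le C\kappa$, and so $|\phi_{k+1}-\phi_k|\le C\kappa\tau$. Since $\theta'$ is Lipschitz, it follows that $\|g_{k+1}-g_k\|\le C\kappa\tau$.

Let $\chi(s)=\min\{1,(s-8)_+,(4n-s)_+\}$ and $\pi_k=\bar\pi\chi(s_k)$, where $\bar\pi$ is determined by

$$\delta\sum_{k<K}\pi_k=\lambda-(1-\gamma)(\lambda+1/n).\tag{20}$$

The right side lies in $[0,\gamma\lambda]$, and $\tau\sum_k\chi(s_k)\ge n$. Hence $0\le\bar\pi\le\gamma/n\le\kappa$. Set

$$B_k=\frac{g_k\dot z_k^T}{\|\dot z_k\|^2}+\pi_ku_{k+1}e_{n+1}^T\quad(k<K),\qquad B_K=B_{K-1}.$$

Then $\|B_k\|\le C\kappa$ and $\|B_{k+1}-B_k\|\le C\kappa\tau$. The last coordinate of $z(s)$ vanishes for $s\le8n-4$. Therefore, for $k<K$,

$$B_k(z_{k+1}-z_k)=q_k-q_{k+1},\qquad B_k^Tu_{k+1}=\dot z_k/\lambda+\pi_ke_{n+1}.\tag{21}$$

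*Step 3: the map.* We seek $H:\mathbb R^{n+1}\to\mathbb R^2$ with $H(z_k)=-q_k$ and $\nabla H(z_k)=B_k$. On the ball $\|x\|\le3/8$, we require $H$ to equal

$$H_0(x)=-q_0+B_0(x-z_0),\qquad\text{where }B_0=u_0\dot z_0^T/\lambda.$$

We check the hypotheses of Lemma 2.1 with constant $C\kappa$.

- If $|s_k-s_l|\le1$, then $\|B_k-B_l\|\le C\kappa|s_k-s_l|$. Telescoping (21) bounds the Taylor remainder by $C\kappa|s_k-s_l|^2$. Now apply (17).
- At points $z_k$ with $s_{k+1}\le4$, the data are those of $H_0$, so they are compatible with the data on the ball.
- All remaining pairs are at distance between $c$ and $C$, by (17) and (18), and all data are bounded by $C\kappa$.

Applying the lemma to each component gives $H$ with a $C\kappa$-Lipschitz Jacobian. For $(x,y)\in\mathbb R^{n+1}\times\mathbb R^2$, define

$$G(x,y)=\big(\langle a,x\rangle,\ H(x)+y/10\big),\qquad b=(1,0,0),\qquad\|(t,q)\|_Y=|t|+\|q\|.$$

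For large $C_M$, Assumption 3.1(i) holds and $f(0)\le2=\sigma\rho$. For (ii), the vector $\big(te_1,10(q-tB_0e_1)\big)$ is a preimage of $(t,q)$ with $\ell_1$ norm at most $20\|(t,q)\|_Y$.

The point $(z_0,10q_0)$ is a solution. Its $\ell_1$ norm is at most $1+C\kappa\le1+\gamma/8$, because $\kappa\le2\gamma/\sqrt{C_M}$.

*Step 4: the run.* Let $\omega_k=\min\{k\delta,\lambda+1/n\}$ and $\alpha_k=\lambda+1/n-\omega_k$. We verify (4) for

$$x^k=(z_k-\alpha_k\mathbf 1)_+,\qquad y^k=0,\qquad w^k=\big((\omega_{k+1}-\omega_k)/\delta,\ u_{k+1}\big).$$

If $\alpha_k>0$, then $s_{k+1}\le2$ and $\|x^k\|\le3/8$. Otherwise $x^k=z_k$. In both cases $\nabla H(x^k)=B_k$. By (21), the $x$-part of $v^k$ is

$$\omega_ka+z_k-z_0+\delta\sum_{i<k}\pi_i\,e_{n+1}.$$

Its first $n$ entries are $\lambda+(z_k)_j-\alpha_k\ge-\lambda$. By (20), its last entry lies in $[0,\lambda]$ while $(z_k)_{n+1}=0$, and equals $\lambda+(z_k)_{n+1}$ afterwards. By (19), the $y$-part of $v^k$ has norm below $\lambda$. Soft thresholding therefore returns $(x^k,0)$.

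The first component of $r^k$ is $1-\langle a,x^{k+1}\rangle$. If $\alpha_{k+1}>0$, it is positive and the first component of $w^k$ is $1$. Otherwise it is zero, and the first component of $w^k$ lies in $[0,1]$.

The second component of $r^k$ is $q_{k+1}$ if $\alpha_k=0$. If $\alpha_k>0$, it is

$$\big(\phi_0-\langle\dot z_0,x^{k+1}-z_0\rangle/\lambda\big)u_0,$$

a positive multiple of $u_{k+1}=u_0$. Hence $w^k\in\partial\|\cdot\|_Y(r^k)$.

Every run has these iterates. Indeed, each subproblem has a unique minimizer. For $k<K-1$, the second component of $r^k$ is nonzero, which determines that of $w^k$. The first component of $w^k$ is determined either by a positive residual or by a positive entry of $x^{k+1}$.

At step $K$, the run reaches the solution $(z_K,0)$ and stays there. Its $\ell_1$ norm is $1+\beta_{n+1}(s_K)\gamma/(1-\gamma)$, and $\beta_{n+1}(s_K)\ge7/8$. ∎

### 5.2. The logarithmic term

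The logarithm in (16) comes from the first $n$ blocks. The next example adds a defect of order $L\lambda$ in each of logarithmically many stages. It uses a particular admissible choice of subgradients.

**Proposition 5.2.** *Let $\lambda$ exceed a sufficiently large absolute constant, and let $L^2\lambda\le1$. There are a problem with $\|\cdot\|_Y=\|\cdot\|_1$ and a run, satisfying Assumptions 3.1 and 3.2, that stops at a solution whose $\ell_1$ norm exceeds that of another solution in $\mathbb B$ by at least $cL\log\lambda-4/\lambda$.*

*Proof.* Let $N=\lceil\sqrt\lambda\rceil$, $\delta=\lambda/N$ and $\kappa_j=4^{-j}$. Let $n$ be the largest integer with $\kappa_n\delta\ge16$, so that $n\asymp\log\lambda$. Define $\theta_j$ and $\beta_j>0$ by

$$\theta_1=\lambda+1,\qquad\theta_{j+1}=\theta_j+\kappa_j\lambda+4,\qquad\beta_j(\lambda+\beta_j)=\theta_j\qquad(1\le j\le n).$$

Then $\theta_{n+1}\le\theta_i+\frac53\kappa_i\lambda$ for $i\le n$. Consequently $\theta_{n+1}\le\frac32\lambda$, $\beta_j\in[1,2]$ and $\beta_j\lambda\ge\theta_j-4$.

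Put $\nu_j=L/2000$ for $j<n$ and $\nu_n=0$. Let $\Pi=\lambda\sum_j\nu_j\beta_j^2$, which is at most $\lambda/4$. Define $\beta>0$ and $\beta'$ by

$$\beta(\lambda+\beta-\Pi)=\theta_{n+1}=\beta'\lambda.$$

Both lie in $[1,2]$.

In the variables $x,y\in\mathbb R^n$ and $z,z'\in\mathbb R$, set $b=(1,0,\dots,0)$ and

$$G_0=\sum_j\frac{x_j}{\beta_j}+\frac z\beta+\frac{z'}{\beta'},\qquad G_j=-\frac{\kappa_jx_j}{\beta_j}+\frac{y_j}2+\nu_jzx_j^2\quad(1\le j\le n).$$

On $\mathbb B$, which has radius $320$, the second derivative has norm at most $6\cdot320\cdot L/2000<L$. The variables $z'$ and $y$ give Assumption 3.1(ii), and $f(0)=1$. The constant step $\delta$ satisfies Assumption 3.2.

We prescribe the iterates as follows.

- For $k\le N$, the iterate is $0$, and $W_0^k=k\delta$.
- In stage $j$, meaning $jN<k\le(j+1)N$ with $1\le j\le n$, its only nonzero entry is $x_j=\beta_j$, and $W_0^k=\theta_j+\kappa_jW_j^k$.
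- At $K=(n+1)N+1$, counted as stage $n+1$, its only nonzero entry is $z=\beta$, and $W_0^K=\theta_{n+1}$.

Here $W_j^k=\delta\min\{(k-jN)_+,2N\}$ for $j\ge1$, and $w^k=(W^{k+1}-W^k)/\delta$.

All entries of $w^k$ lie in $[0,1]$. The cubic terms contribute nothing to $r^k$, because $z$ changes only in the last step and $\nu_n=0$. In the three cases for the index $k+1$, the residual $r^k$ equals $e_0$, $\kappa_je_j$ and $0$, respectively. The entry of $w^k$ at a nonzero entry of $r^k$ is $1$. Thus $w^k\in\partial\|\cdot\|_1(r^k)$.

It remains to check the thresholding. The dual entries of $y_j$ and $z'$ are $W_j/2$ and $W_0/\beta'$, and both lie in $[0,\lambda]$.

The dual entry of $x_i$ is $(W_0-\kappa_iW_i)/\beta_i\ge0$. It is at most $\lambda$ for $k\le N$, and it equals $\lambda+\beta_i$ in stage $i$. At step $l$ of a stage $j\ne i$, it suffices to show that $W_0-\kappa_iW_i\le\theta_i-4$.

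- If $i>j$, then $W_0\le\theta_{j+1}-4\le\theta_i-4$.
- If $i=j-1$, then $W_i=\lambda+l\delta$, and $W_0-\kappa_iW_i\le\theta_i+4-\frac34\kappa_il\delta\le\theta_i-8$.
- If $i\le j-2$, then $W_i=2\lambda$, and $W_0-\kappa_iW_i\le\theta_i-\frac13\kappa_i\lambda\le\theta_i-4$.

The dual entry of $z$ is nonnegative and nondecreasing. At index $K$ it equals $\theta_{n+1}/\beta+\Pi=\lambda+\beta$. At index $K-1$ it equals $\lambda+\beta-4/\beta\le\lambda$.

So (4) holds, and the run stops at a solution of norm $\beta$. The point whose only nonzero entry is $z'=\beta'$ is also a solution, and

$$\beta-\beta'=\beta(\Pi-\beta)/\lambda\ge(n-1)L/2000-4/\lambda.\qquad∎$$

### 5.3. The worst-case excess

Let $\mathcal E(\varepsilon,\Lambda)$ be the supremum of

$$\frac1\rho\Big(R(x^*)-\min\{R(u):u\in\mathbb B,\ G(u)=b\}\Big)$$

over all dimensions, problems and runs that satisfy Assumptions 3.1 and 3.2 with the given values in (3).

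**Theorem 5.3** (Exact order and breakdown). *Let $c_0$ be sufficiently small.*

*(i) For $1\le\Lambda\le c_0\varepsilon^{-2}$,*

$$\mathcal E(\varepsilon,\Lambda)\asymp\frac1\Lambda+\varepsilon\log2\Lambda+\varepsilon^2\Lambda$$

*with absolute constants. The same holds when $R$ is restricted to $\|\cdot\|_1$.*

*(ii) For every $M\ge1$ there is $C_M'$ with the following property. If $\varepsilon\le1$ and $\Lambda\ge C_M'\varepsilon^{-2}$, then for each constant step $\delta\le1/L$ there is a problem satisfying Assumption 3.1, with $R=\|\cdot\|_1$, on which every run stops at a solution whose $\ell_1$ norm is at least $M$ times the minimum.*

*Proof.* The upper bound in (i) is Theorem 4.4.

For the first term of the lower bound, take $G(x)=x_1+\alpha x_2$ with $\alpha=1-1/(4\lambda)$ and $b=1$. The limit is a solution, and it is the soft thresholding of $(W,\alpha W)$ for some $W$. Hence $W=\lambda+x_1^*\le2\lambda$ and $x_2^*\ge x_1^*-\frac12$. This forces $x_2^*\ge\frac14$, so $\|x^*\|_1\ge1+1/(16\lambda)$. Since $e_1$ is a solution, $\mathcal E\ge c/\Lambda$.

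Adding a multiple of this bound to that of Proposition 5.2 gives $\mathcal E\ge c\,\varepsilon\log2\Lambda$ for large $\Lambda$. For bounded $\Lambda$, this already follows from $\mathcal E\ge c/\Lambda$.

If $\varepsilon\Lambda$ exceeds a large constant, Proposition 5.1 with $M=2$ and $\gamma=\lambda L^2/C_2^2$ gives $\mathcal E\ge c\,\varepsilon^2\Lambda$. Otherwise $\varepsilon^2\Lambda\le C/\Lambda$. This proves (i).

For (ii), apply Proposition 5.1 with $2M$ in place of $M$ and $\gamma=1-1/(2M)$. ∎

**Remark 2.** These are worst-case statements. The maps and their dimensions depend on the parameters. The lower bounds concern ModelBI, and we do not claim them for the iteration in Corollary 4.5.

## 6. Application to structured recovery

### 6.1. Exact recovery of sharp minimizers

The upper limit on $\Lambda$ disappears when a solution is a sharp minimizer of the linearized problem.

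**Theorem 6.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $G(x^\dagger)=b$, that $\max\{R(x^\dagger),\|x^\dagger\|\}\le\rho$, and that for some $\alpha\in(0,1]$,*

$$R(x^\dagger+u)-R(x^\dagger)+\|Au\|_Y/\sigma\ge\alpha\|u\|\qquad\text{for all }u.\tag{22}$$

*If $\varepsilon\le c\alpha^2$ and $\Lambda\ge4/\alpha$, then every run converges to $x^\dagger$.*

*Proof.* Normalize as in Section 4. Let $A_\dagger=\nabla G(x^\dagger)$, $u^i=x^i-x^\dagger$ and $\bar\zeta^i=v^i-A_\dagger^TW^i$. We prove by induction that

$$\|x^i\|\le7,\qquad\|W^i\|_*\le9\lambda,\qquad\|\bar\zeta^i\|\le\alpha\lambda/8.$$

Suppose that this holds for $i\le K$. Since $-\langle x^i,u^i\rangle\le\|u^i\|\le\alpha\lambda\|u^i\|/4$, the subgradient inequality gives

$$R(x^i)-R(x^\dagger)\le9\|A_\dagger u^i\|_Y+\tfrac38\alpha\|u^i\|.$$

Also $\|Au^i\|_Y\le\|A_\dagger u^i\|_Y+\varepsilon\|u^i\|$ and $\|A_\dagger u^i\|_Y\le f_i+4\varepsilon\|u^i\|$. Substituting into (22), we obtain

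$$\|u^i\|\le20f_i/\alpha.\tag{23}$$

Let $\Sigma=\sum_{i\le K}\delta_if_i$. Since $f_i$ is nonincreasing and $\delta_i\le\lambda$, we have $\Sigma\le\lambda+\sum_{i<K}\delta_if_{i+1}$. We sum (7) with $u=x^\dagger$, using $D_0(x^\dagger)\le\frac32\lambda$ and $\|u^i\|^2\le160f_i/\alpha$. This yields

$$\Sigma\le4\lambda+160\varepsilon\Sigma/\alpha,$$

so $\Sigma\le8\lambda$. Consequently,

$$\|\bar\zeta^{K+1}\|\le\varepsilon\sum_{i\le K}\delta_i\|u^i\|\le160\varepsilon\lambda/\alpha\le\alpha\lambda/8.$$

Then $\|\zeta^{K+1}\|\le\lambda/8+10\varepsilon\lambda\le\lambda/4$, and Lemma 4.2 closes the induction.

Finally, $\sum_i\delta_if_i<\infty$ and $\sum_i\delta_i=\infty$ force the monotone sequence $f_i$ to zero. The claim follows from (23). ∎

Now let $A$ have independent $\mathcal N(0,1/m)$ entries, with $d\ge2m$. Let $s=\lfloor c_1m/\log(ed/m)\rfloor\ge1$ for a small absolute constant $c_1$. With probability at least $1-Ce^{-cm}$, the following hold ([18, Theorems 6.13, 9.2 and 11.19]; the last property is due to Wojtaszczyk [19]):

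(a) $\|Au\|\le2\|u\|$ for all $s$-sparse $u$.

(b) $\|u_I\|\le\|u_{I^c}\|_1/(2\sqrt s)+C\|Au\|$ for all $u$ and all $|I|\le s$.

(c) Every $y$ equals $Au$ for some $u$ with $\|u\|_1\le C\sqrt s\,\|y\|$.

**Corollary 6.2** (Nonlinear compressed sensing). *Suppose that (a)–(c) hold. Let $G$ be any map with $\nabla G(0)=A$ and $L$-Lipschitz Jacobian. Let $x^\dagger\ne0$ be any $s$-sparse vector with $L\|x^\dagger\|\le c$, and let $b=G(x^\dagger)$. Then ModelBI with the Euclidean norm as loss, $R=2\|\cdot\|_1/\sqrt s$, and constant parameters $\delta\le1/L$, $\mu\ge1$, $\delta\mu\ge C\|x^\dagger\|$ converges to $x^\dagger$.*

*Proof.* Applying (b) to the $s$ largest entries gives $\|u\|\le R(u)+C\|Au\|$. With (c), this yields Assumption 3.1(ii) and (iii) for a small absolute $\sigma\le1$. Applying (b) to the support of $x^\dagger$ gives

$$R(x^\dagger+u)-R(x^\dagger)\ge\tfrac13R(u)-C\|Au\|.$$

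After decreasing $\sigma$, (22) therefore holds with $\alpha=1/3$. By (a) and (2), $f(0)\le3\|x^\dagger\|$. Theorem 6.1 applies with $\rho=3\|x^\dagger\|/\sigma$. ∎

For linear measurements, a guarantee of this kind is due to Lai and Yin [20]. For nonlinear measurements, Blumensath [21] analyzed hard thresholding, which imposes a sparsity level at every step.

### 6.2. Phase retrieval with a reference

Consider the mean absolute loss of [7] for the complex intensities

$$G_i(x)=|(\Phi x)_i+tq_i|^2,\qquad x\in\mathbb C^N,\qquad b=G(x^\dagger).$$

Here $\Phi$ has full row rank, the known reference $q$ has nonzero entries, and $t\ge1$ is its strength. The solution set is the preimage under $\Phi$ of a product of circles. For $b\ne0$ it is not locally affine, so the selection results of [8, 9] do not apply.

Let $R(x)=\sum_j|x_j|$. Assumption 3.1 holds with $L=2\|\Phi\|^2/m$, with $\sigma$ proportional to $t$, and with $\rho$ independent of $t$. Hence $\varepsilon=O(1/t)$. For $1\lesssim\lambda\lesssim t^2$, Theorem 4.4 shows that the limit is a global minimizer of $(\mathcal P)$ up to

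$$O\Big(\frac1\lambda+\frac{\log(2+\lambda)}t+\frac\lambda{t^2}\Big).$$

The constants in this example depend on $\Phi$, $q$ and $x^\dagger$.

## 7. Conclusion

For weakly nonlinear systems with a surjective Jacobian, we determined the worst-case regularizing effect of ModelBI up to absolute constants. A larger weight reduces the bias caused by the quadratic kernel, but it also allows a larger defect to accumulate in the dual variable. The two effects balance near $\Lambda=1/\varepsilon$, and the guarantee is lost beyond the order $1/\varepsilon^2$. Sharp minimizers are not subject to this upper limit. Non-surjective Jacobians and matching lower bounds for least-squares LBI remain open.
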